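# Optimal Sample Complexity and Regret for Learning Item Prices against Combinatorial Buyers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning revenue-maximizing item prices from samples has been studied for two decades. Most guarantees come from discretization or uniform convergence, and they do not match the known lower bounds. In this paper, we determine the optimal rate for selling $k$ items to one buyer with an arbitrary monotone valuation in $[0,1]$, or to a stream of such buyers under unlimited supply. To lose at most $\varepsilon$ in revenue with probability $1-\delta$, it is necessary and sufficient to have $\Theta\big((k\log\log k+\log(1/\delta))/\varepsilon^2\big)$ samples. The iterated logarithm is needed already for subadditive buyers, and it disappears for unit-demand buyers. The rate is attained by maximizing the empirical revenue and then giving a small uniform discount. Without the discount, every empirical revenue maximizer needs $\Omega(k\log k/\varepsilon)$ samples. We also show that the minimax regret against $T$ adversarial buyers is $\Theta(\min\{T,\sqrt{Tk\log\log k}\})$.

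## 1. Introduction

Learning from samples has become a standard way to design selling mechanisms, including auctions [8], posted prices for one item [13, 14] and menus of lotteries [9]. With several items, the simplest mechanism is item pricing: the seller posts one price per item and the buyer takes his favorite bundle. However, the buyer chooses among $2^k$ bundles, and an arbitrarily small change of prices can change his payment by a constant. The number of samples needed to learn near-optimal item prices has remained unknown. Earlier work falls into three groups, based on discretization, on dimension bounds and on online learning. We review each group, normalizing values to $[0,1]$ and taking the confidence to be constant.

Discretization is the oldest approach. Hartline and Koltun [11] rounded prices to a geometric grid for unit-demand and single-minded buyers. Balcan et al. [3] treated general valuations under unlimited supply. They used an argument attributed to Nisan (see also [7]), by which a small discount protects revenue against rounding errors. With a union bound, this technique gives
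$$O\big(k(\log\log k+\log(1/\varepsilon))/\varepsilon^2\big)$$
samples. The best lower bound that we know of is the standard $\Omega(k/\varepsilon^2)$, obtained from $k$ separate single-item problems. Both extra terms could therefore have been artifacts of the grid.

As for dimension bounds, they give the correct dependence on $\varepsilon$ but a worse dependence on $k$. Morgenstern and Roughgarden [15], building on Hsu et al. [12], bounded the pseudo-dimension of item pricing by $\widetilde O(k^2)$. They asked whether it is linear in the number of items for general or subadditive valuations. Balcan et al. [5] obtained $O(k^2)$ for a general buyer and $O(k\log k)$ for a unit-demand buyer. Syrgkanis [19] introduced a complexity measure tailored to empirical revenue maximization (ERM). All these analyses give guarantees for ERM. The unit-demand case with independent item values was studied separately by Teng and Wang [20].

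In the online setting, Blum and Hartline [6] treated one item and Balcan and Blum [2] treated single-minded buyers. Balcan et al. [4] proved regret bounds under a dispersion condition. For arbitrary buyers, one can run exponential weights on the grid above, but this leaves a factor that grows logarithmically with the horizon.

In this paper, we find the optimal rates up to absolute constants. Suppose that a buyer wants at most $s$ of the $k$ items, so that $s=1$ is unit demand and $s=k$ is no restriction. The rates are governed by
$$d=k\ln(3+\ln s).\tag{1.1}$$
We make three contributions. Firstly, we prove that ERM followed by a discount needs $O(d/\varepsilon^2)$ samples, and that regret $O(\sqrt{dT})$ is achievable against adversarial buyers. Secondly, we prove matching lower bounds for subadditive buyers. Thus the term $\log(1/\varepsilon)$ is an artifact, the term $\log\log k$ is not, and the sample complexity is not linear in $k$. Thirdly, we prove that ERM without a discount is suboptimal, so uniform convergence of revenue cannot give the optimal rate.

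Section 2 introduces the models and two basic properties of the buyer's surplus. Sections 3 and 4 contain the upper and lower bounds, respectively. Section 5 concludes.

## 2. Optimization Models for Learning Item Prices

### 2.1. Purchase model of a buyer

We write $[k]=\{1,\dots,k\}$ and work throughout under the following assumption.

**Assumption 2.1.** The integers $1\le s\le k$ are given, and $d$ is defined by (1.1). Every valuation belongs to the set $V$ of functions $v:2^{[k]}\to[0,1]$ such that $v(\emptyset)=0$ and
$$v(S)=\max\{v(U):U\subseteq S,\ |U|\le s\}.$$

For $s=k$, the set $V$ consists of all monotone valuations. A valuation is *subadditive* if $v(S\cup S')\le v(S)+v(S')$ for all $S,S'$. Note that $d\ge k\ge1$.

Given prices $p\in[0,\infty)^k$, let $p(S)=\sum_{i\in S}p_i$. The buyer solves
$$u_p(v)=\max_{S\subseteq[k]}\ \{v(S)-p(S)\}.\tag{2.1}$$
We call $u_p(v)$ his *surplus*, and we call the maximizers *demanded* bundles. The *revenue* $r_p(v)\in[0,1]$ is the largest price of a demanded bundle. Other tie-breaking rules are discussed in Remark 3.3.

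Lowering to $1$ all prices that exceed $1$ keeps every demanded bundle demanded, at the same price. It therefore suffices to optimize over $[0,1]^k$. Being demanded is a closed condition, so $r_p(v)$ is upper semicontinuous in $p$. By Fatou's lemma, so are its expectations, and the maxima below are attained.

### 2.2. General framework for learning item prices

For a distribution $P$ on $V$, write $Pg=\int g\,dP$. The *loss* of a price vector is
$$\Delta_P(p)=\max_qPr_q-Pr_p .$$
Given valuations $v_1,\dots,v_m$, write $\widehat Pg=\frac1m\sum_tg(v_t)$. The empirical problem is
$$\max_{p\in[0,1]^k}\ \widehat Pr_p .\tag{2.2}$$

A *learner* maps $m$ independent samples from an unknown $P$ to a price vector, possibly at random. The *sample complexity* is the least $m$ for which some learner has loss at most $\varepsilon$ with probability at least $1-\delta$, for every $P$. We pay particular attention to three types of sellers.

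- *ERM* outputs a solution $\hat p$ of (2.2).
- *Discounted ERM* outputs $(1-\eta)\hat p$ for a given $\eta\in(0,1]$.
- An *online seller* posts $p_t$, possibly at random, and then observes $v_t$. On a fixed sequence $v_1,\dots,v_T$, her regret is $\max_p\sum_tr_p(v_t)-\mathbb E\sum_tr_{p_t}(v_t)$.

Revenue is discontinuous in the prices, while surplus is continuous. The two are connected by the difference quotient
$$f_{p,\eta}=\frac{u_{(1-\eta)p}-u_p}{\eta}.$$

**Proposition 2.2.** *For $0<\eta'\le\eta\le1/2$, the following holds pointwise on $V$:*
$$r_p\le f_{p,\eta'}\le f_{p,\eta}\le\min\{2,\ r_{(1-\eta)p}+2\eta\}.\tag{2.3}$$

*Proof.* Let $S$ be demanded at $p$ and $S'$ at $(1-\eta)p$. Evaluating each bundle at the other price vector gives
$$u_{(1-\eta)p}\ge u_p+\eta p(S),\qquad u_p\ge u_{(1-\eta)p}-\eta p(S').$$
Hence
$$p(S)\le f_{p,\eta}\le p(S').\tag{2.4}$$
The left inequality, with $\eta'$ in place of $\eta$, gives $r_p\le f_{p,\eta'}$. Since $(1-\eta)p(S')\le r_{(1-\eta)p}\le1$, we have $p(S')\le2$ and
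$$p(S')\le(1-\eta)p(S')+2\eta\le r_{(1-\eta)p}+2\eta .$$
Finally, $\eta\mapsto u_{(1-\eta)p}$ is a maximum of affine functions, so its difference quotients at $0$ are nondecreasing. ∎

**Remark 2.3.** Model (2.1) is a linear multiclass classifier whose input is $p$ and whose classes are bundles. A fixed shift of the input moves the decisions of such a classifier in one direction only. Su et al. [18] use this fact to bound the fooling rate of universal perturbations. Inequality (2.4) is the same fact for the shift $-\eta p$: every buyer moves to a bundle with a weakly higher list price. In pricing, it underlies Nisan's argument [3, 7].

The next proposition applies the usual geometric grid [3, 11] to the surplus.

**Proposition 2.4.** *For $0<\alpha\le1/2$, there is a finite set $Q_\alpha\subset[0,1]^k$ with $\ln|Q_\alpha|\le d(1+2\ln(1/\alpha))$ such that every $p\in[0,1]^k$ has a rounding $[p]_\alpha\in Q_\alpha$ satisfying*
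$$[p]_\alpha\le p,\qquad u_p\le u_{[p]_\alpha}\le u_p+2\alpha\quad\text{on }V.$$

*Proof.* Consider the grid consisting of $0$ and those numbers $(\alpha/s)(1+\alpha)^i$, $i=0,1,\dots$, that are at most $1$. Its size is at most
$$2+\frac2\alpha\Big(\ln s+\frac1\alpha\Big)\le\frac{3+\ln s}{\alpha^2}.$$
Let $Q_\alpha$ be its $k$-th Cartesian power. The bound on $|Q_\alpha|$ follows from $k\le d$.

Round each coordinate of $p$ down to the grid to obtain $q=[p]_\alpha$. Then $q_i\le p_i\le(1+\alpha)q_i+\alpha/s$, and in particular $u_p\le u_q$. By Assumption 2.1, some bundle $S$ demanded at $q$ has $|S|\le s$. Since $q(S)\le1$, we get $p(S)\le q(S)+2\alpha$, and so $u_p\ge u_q-2\alpha$. ∎

## 3. Upper Bounds for Learning Item Prices

In this section, we prove one inequality for buyers with an arbitrary joint law. We then apply it to independent buyers and to adversarial buyers. For $\delta\in(0,1)$, set
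$$\rho=\sqrt{\frac{d+\ln(1/\delta)}m},\qquad\eta=\min\{1,2\rho\}.\tag{3.1}$$

### 3.1. The case of dependent buyers

Let $v_1,\dots,v_m$ have any joint law. Let $P_t$ be the conditional law of $v_t$ given $v_1,\dots,v_{t-1}$, and let $\overline P$ be the random measure $\frac1m\sum_tP_t$.

**Theorem 3.1.** *With probability at least $1-\delta$, every solution $\hat p$ of (2.2) satisfies*
$$\overline Pr_{(1-\eta)\hat p}\ \ge\ \widehat Pr_{\hat p}-545\rho .$$

The proof is a one-sided form of chaining with brackets (cf. [16]), in which the chain runs over discount rates. For general prices, the links of this chain need not be small. They are small on average at $\hat p$, because otherwise a discount would increase the empirical revenue.

*Proof.* We may assume $\rho\le1/9$, since the claim is otherwise trivial. Put $\eta_j=2^{-j}$, and choose $J$ with $\rho\le\eta_J<2\rho$.

Firstly, we construct the chain. For $p\in[0,1]^k$, let $h_{p,0}=3$. For $j\in[J]$, let $\alpha_j=\eta_j^2/4$ and
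$$h_{p,j}=\frac{u_{[(1-\eta_j)p]_{\alpha_j}}-u_{[p]_{\alpha_j}}}{\eta_j}+\frac{3\eta_j}2 .$$
By Proposition 2.4, rounding changes the numerator by at most $\eta_j^2/2$. Thus
$$f_{p,\eta_j}+\eta_j\le h_{p,j}\le f_{p,\eta_j}+2\eta_j .\tag{3.2}$$
Together with (2.3) and $2\eta_j=\eta_{j-1}$, this gives
$$3=h_{p,0}\ge h_{p,1}\ge\dots\ge h_{p,J}\ge r_p .$$
Hence the links $g_{p,j}=h_{p,j-1}-h_{p,j}$ take values in $[0,3]$. As $p$ varies, there are at most $|Q_{\alpha_j}|^2\le e^{14dj}$ functions $h_{p,j}$, and so at most $e^{28dj}$ functions $g_{p,j}$.

Secondly, we bound the links at $\hat p$. For $j\ge2$, inequalities (3.2) and (2.3) and the optimality of $\hat p$ give
$$\widehat Ph_{\hat p,j-1}\le\widehat Pr_{(1-\eta_{j-1})\hat p}+4\eta_{j-1}\le\widehat Pr_{\hat p}+8\eta_j\le\widehat Ph_{\hat p,j}+8\eta_j .$$
Therefore
$$\widehat Pg_{\hat p,j}\le8\cdot2^{-j}.\tag{3.3}$$
This also holds for $j=1$, since $g_{\hat p,1}\le3$.

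Thirdly, we compare $\overline P$ with $\widehat P$ on all links. Fix a measurable $g:V\to[0,3]$ and $0<\theta\le1/3$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and from $g^2\le3g$, we obtain
$$P_te^{-\theta g}\le\exp\big(-\theta(1-\tfrac32\theta)P_tg\big).$$
By successive conditioning, $\exp\big(\theta m[(1-\frac32\theta)\overline Pg-\widehat Pg]\big)$ has expectation at most $1$. Markov's inequality and $(1-\frac32\theta)^{-1}\le1+3\theta\le2$ show that, with probability at least $1-e^{-z}$,
$$\overline Pg-\widehat Pg\le3\theta\widehat Pg+\frac{2z}{\theta m}.\tag{3.4}$$
Apply (3.4) to every link of level $j$, with $z=29jm\rho^2$ and $\theta=2^{j/2}\rho\le\sqrt\rho\le1/3$. The total failure probability is at most
$$\sum_{j\ge1}e^{28dj-29j(d+\ln(1/\delta))}\le\delta\sum_{j\ge1}e^{-j}\le\delta .$$

Finally, we sum along the chain. Outside the failure event, (3.3), (3.4) and $h_{\hat p,J}=3-\sum_jg_{\hat p,j}$ give
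$$\widehat Ph_{\hat p,J}-\overline Ph_{\hat p,J}\le\rho\sum_{j\ge1}(24+58j)2^{-j/2}\le537\rho .$$
Since $\eta_J<\eta=2\rho\le1/2$, inequalities (2.3) and (3.2) give
$$r_{\hat p}\le h_{\hat p,J}\le r_{(1-\eta)\hat p}+8\rho .$$
The last two displays prove the claim. ∎

### 3.2. The case of independent buyers

**Theorem 3.2.** *For every distribution $P$ on $V$, discounted ERM with the discount (3.1) has loss at most $546\rho$ with probability at least $1-2\delta$.*

*Proof.* Here $\overline P=P$. Let $p^*$ maximize $Pr_p$. By Hoeffding's inequality, with probability at least $1-\delta$,
$$\widehat Pr_{\hat p}\ge\widehat Pr_{p^*}\ge Pr_{p^*}-\rho .$$
Now apply Theorem 3.1. ∎

**Remark 3.3.** The proof gives two extensions.

- *Ties do not matter.* In Proposition 2.2, $S'$ is an arbitrary demanded bundle. Hence Theorem 3.2 remains valid if future buyers break ties against the seller. Letting $\eta\to0$ in that proposition also shows that the supremum of the expected revenue does not depend on the tie-breaking rule.
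- *Other menus are covered.* Consider menus of $\ell$ lotteries, with prices in $[0,1]$, for an additive buyer whose item values sum to at most $1$. Proposition 2.2 holds with the same proof. Round probabilities up and prices down to the grid consisting of $1$ and the multiples of $\alpha$ in $[0,1]$. This raises the surplus by at most $2\alpha$ and leaves at most $\alpha^{-2\ell(k+1)}$ menus. Thus Theorem 3.2 holds with $d=\ell(k+1)$, which removes the factor $\log(\ell k)$ from the bound of [5] in this normalization.

### 3.3. The case of adversarial buyers

**Theorem 3.4.** *For every $T\ge1$, there is an online seller whose regret on every sequence in $V^T$ is at most $545\sqrt{(d+1)T}+4$.*

*Proof.* We reduce the problem to a finite game and use minimax duality, as in [1].

Put $\zeta=1/(4T)$ and $Q=(1-\zeta)Q_{\zeta^2}$. Let $p\in[0,1]^k$ and $q=[p]_{\zeta^2}$. Then $u_{(1-\zeta)q}\ge u_{(1-\zeta)p}$ and $u_q\le u_p+2\zeta^2$. By (2.3),
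$$r_{(1-\zeta)q}\ge f_{q,\zeta}-2\zeta\ge f_{p,\zeta}-4\zeta\ge r_p-1/T .\tag{3.5}$$
The vectors $(r_q(v))_{q\in Q}$ lie in a cube of finite dimension. Hence there is a finite $V_0\subset V$ such that each $v\in V$ has a representative in $V_0$ whose vector is within $1/T$ in every coordinate.

Consider the following finite zero-sum game. The adversary picks a sequence in $V_0^T$. The seller picks a map from histories of valuations to $Q$. She pays her regret against the best fixed vector in $Q$.

Fix a mixed strategy of the adversary, and let
$$X=\max_p\widehat Pr_p-\max_p\overline Pr_p .$$
By Theorem 3.1, $X$ exceeds $545\sqrt{(d+z)/T}$ with probability at most $e^{-z}$, for every $z>0$. Comparison with an exponential variable and Jensen's inequality give $\mathbb EX\le545\sqrt{(d+1)/T}$.

Let the seller respond by maximizing $P_tr_q$ over $q\in Q$ in round $t$. By (3.5), her expected revenue is at least $T\,\mathbb E\max_p\overline Pr_p-1$. Her expected payment in the game is therefore at most $545\sqrt{(d+1)T}+1$. By von Neumann's minimax theorem, one mixed strategy of the seller achieves this bound against every sequence in $V_0^T$.

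On a sequence in $V^T$, she runs this strategy on the representatives, which adds at most $2$ to the regret. By (3.5), comparing with all prices instead of $Q$ adds at most $1$. ∎

## 4. Lower Bounds for Learning Item Prices

In this section, we show that the rates of Section 3 are optimal and that ERM does not attain them. The first two cases use Assouad's method [21] in the following form.

**Assumption 4.1.** We are given valuations $v_{i,b}\in V$ for $i\in[N]$ and $b\in\{0,1\}$, and a measure $M$ on $V$ of mass $7/8$. For $\sigma\in\{0,1\}^N$ and $0<\beta\le1/2$, let $P_\sigma$ be obtained from $M$ by adding, for each $i$, mass $\frac{1+\beta}{16N}$ at $v_{i,\sigma_i}$ and mass $\frac{1-\beta}{16N}$ at $v_{i,1-\sigma_i}$. There is a decoder $p\mapsto\hat\sigma(p)\in\{0,1\}^N$ such that, for all $p$, $\sigma$ and $\beta$,
$$\Delta_{P_\sigma}(p)\ge\frac\beta{32}H,\qquad\text{where } H=\frac1N\big|\{i:\hat\sigma_i(p)\ne\sigma_i\}\big| .$$

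**Proposition 4.2.** *Under Assumption 4.1, for every learner with $m$ samples there are $\beta$ and $\sigma$ such that its loss under $P_\sigma$ is at least $\frac1{256}\min\{1,\sqrt{N/m}\}$ with probability at least $1/6$.*

*Proof.* Take $\beta=\frac12\min\{1,\sqrt{N/m}\}$. If $\sigma$ and $\sigma'$ differ in one coordinate, then
$$\mathrm{KL}(P_\sigma^m\,\|\,P_{\sigma'}^m)\le\frac{m\beta}{8N}\ln\frac{1+\beta}{1-\beta}\le\frac{m\beta^2}{2N}\le\frac18 .$$
By Pinsker's inequality, their total variation distance is at most $1/4$. For uniformly random $\sigma$, each decoded bit is therefore wrong with probability at least $3/8$. Since $H\le1$ and $\mathbb EH\ge3/8$, we have $H\ge1/4$ with probability at least $1/6$. The same then holds for some fixed $\sigma$, and on this event the loss is at least $\beta/128$. ∎

### 4.1. The case of unit-demand buyers

This case is standard. We include it because it supplies the bounds for small $s$ and small $\delta$.

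**Theorem 4.3.** *Assumption 4.1 holds with $N=k$ and unit-demand valuations. Moreover, for $\varepsilon\le1/8$, the sample complexity is at least $\ln(1/(4\delta))/(64\varepsilon^2)$, even for unit-demand valuations.*

*Proof.* Let $M$ be concentrated on the zero valuation. Let $v_{i,0}$ and $v_{i,1}$ value only item $i$, at $1/2$ and $1$ respectively. Conditionally on index $i$, the best price $p_i\le1/2$ earns $1/2$. The best price $p_i>1/2$ earns $(1+\beta)/2$ if $\sigma_i=1$, and $(1-\beta)/2$ otherwise. Set $\hat\sigma_i=1$ exactly when $p_i>1/2$. Each index has probability $1/(8N)$, so the loss is at least $\beta H/16$.

For the second claim, consider the two conditional distributions for item $1$, with $\beta=4\varepsilon$. A price with loss at most $\varepsilon$ identifies the distribution. The divergence between the two is at most $4\beta^2=64\varepsilon^2$. By the Bretagnolle–Huber inequality [21], the two error probabilities of any test sum to at least $\frac12e^{-64m\varepsilon^2}$. This quantity must be at most $2\delta$. ∎

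### 4.2. The case of subadditive buyers

A buyer who purchases $n$ items reacts to prices of order $1/n$, so about $\log s$ price scales matter. We will hide information in the assignment of items to scales. The sets of items that are cheap at successive scales are nested. We therefore need to store a new message in each member of an increasing chain of sets. This is the write-once memory problem of Rivest and Shamir [17], and the next proposition is a variant of the linear codes in [17, 10].

**Proposition 4.4.** *Let $w=4L+1$. For any $y_1,\dots,y_L\in\mathbb Z_w$, there is an ordering of $\mathbb Z_w$ whose first $2j$ elements sum to $y_j$, for every $j\in[L]$.*

*Proof.* Put $y_0=0$, and suppose that $2(j-1)$ elements have been placed. Since $w$ is odd, the involution $x\mapsto y_j-y_{j-1}-x$ has exactly one fixed point. It thus gives $2L$ disjoint pairs with sum $y_j-y_{j-1}$. Fewer than $2L$ elements have been placed, so one pair is unused, and we place it next. After step $L$, place the remaining elements arbitrarily. ∎

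**Theorem 4.5.** *For every learner with $m$ samples, there is a distribution on subadditive valuations in $V$ under which its loss is at least $\frac1{3000}\min\{1,\sqrt{d/m}\}$ with probability at least $1/6$.*

*Proof.* Since $256\sqrt{128}<3000$, by Proposition 4.2 it suffices to verify Assumption 4.1 with $N\ge d/128$ and subadditive valuations. If $s<2^{14}$, then $d\le3k$ and Theorem 4.3 applies. Otherwise, let $L\ge2$ be the largest power of two with $128^L\le s$. We construct valuations in $[0,2]$ and halve them at the end.

*Items and indices.* Put
$$w=4L+1,\qquad a=64^{-L},\qquad n_j=8^{2L+1-2j}\quad(j\in[L]).$$
Both $64^L$ and $n_1w$ are at most $128^L/2\le k/2$. Let $G$ be the largest multiple of $n_1$ with $Gw\le k/2$, so that $Gw\ge k/4$. Set aside a set $F$ of $64^L$ items. From the other items, form $G$ disjoint *groups*, each identified with $\mathbb Z_w$. For each level $j\in[L]$, partition the groups into *batches* of $n_j$ groups.

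At most $2^{n_j}w^{n_j/2}$ words of $\mathbb Z_w^{n_j}$ lie at Hamming distance less than $n_j/2$ from a given word. A greedy choice therefore gives at least $(w/4)^{n_j/2}\ge L^{n_j/2}$ words at pairwise distance at least $n_j/2$. Fix an encoding with this distance,
$$E_j:\{0,1\}^{\ell_j}\to\mathbb Z_w^{n_j},\qquad\ell_j=\tfrac12n_j\log_2L .$$

An index is a triple $i=(j,B,\tau)$, where $B$ is a batch of level $j$ and $\tau\in[\ell_j]$. Since $w\le5L$, the number of indices is
$$N=\tfrac12GL\log_2L\ge\tfrac k{40}\log_2L .$$
The maximality of $L$ gives $s<128^{2L}$. Hence $d\le k\ln(12L)\le3.2\,k\log_2L\le128N$.

*Buyers.* For a family $\mathcal U$ of nonempty bundles, define
$$v_{\mathcal U}(S)=\mathbf 1[S\ne\emptyset]+(1-a)\,\mathbf 1[S\text{ contains a member of }\mathcal U].$$
This valuation is monotone. It is subadditive because all nonempty bundles have values in $[1,2]$. We use three kinds of buyers, where $i=(j,B,\tau)$.

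- The *reader* $v_{i,b}$ is $v_{\mathcal U}$ for the following family. A member consists of exactly $2j$ items from each group of $B$, and its vector of sums within the groups equals $E_j(x)$ for some $x$ with $x_\tau=b$.
- The *guard* of $i$ is $v_{\mathcal U}$ for the family of bundles that consist of exactly $2j+1$ items from each of some $n_j/8$ groups of $B$.
- The *anchor* has the additive valuation $a|S\cap F|$.

All members of these families, and the set $F$, have at most $64^L\le s$ items. After halving, all these valuations belong to $V$.

Let $M$ give mass $5/8$ to the anchor and, for each $i$, mass $2/(8N)$ to the guard of $i$. Then
$$8P_\sigma r_p=5r_p(\text{anchor})+\frac1N\sum_iY_i(p),\tag{4.1}$$
where
$$Y_i(p)=2r_p(\text{guard of }i)+\frac{1+\beta}2r_p(v_{i,\sigma_i})+\frac{1-\beta}2r_p(v_{i,1-\sigma_i}).$$

*Good prices for a given $\sigma$.* For each batch $B$ of level $j$, the codeword $E_j\big((\sigma_{(j,B,\tau)})_\tau\big)$ assigns a symbol to each group of $B$. Every group thus receives symbols $y_1,\dots,y_L$, one per level. Order its items by Proposition 4.4.

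Put $c_0=0$ and $c_h=8^{h-1}a$ for $h\in[2L+1]$. In each group, give the $h$-th item the price $c_h-c_{h-1}$, for $h\le2L+1$. Price the items of $F$ at $a$ and all remaining items at $1$. Call this vector $p^\sigma$.

The smallest price is $a$, and prices are nondecreasing along each group. So for $h\le2L+1$, any $h$ items of a group cost at least $c_h$, with equality for the first $h$. Since $c_{2j}=1/n_j$ and $c_{2j+1}=8/n_j$, every member of every family costs at least $1$. The guard of $i$ and the reader $v_{i,\sigma_i}$ each have a member that costs exactly $1$. It gives the optimal surplus $1-a$, so these buyers pay $1$. The other reader buys a nonempty bundle and pays at least $a$. The anchor pays $1$. Consequently,
$$8P_\sigma r_{p^\sigma}\ge5+Y^*,\qquad Y^*=2+\frac{1+\beta}2+\frac{1-\beta}2a\ge\frac52 .\tag{4.2}$$

*Decoding arbitrary prices.* Fix $p\in[0,\infty)^k$. Call a reader *served* if some member of his family costs at most $1$. Set $\hat\sigma_i(p)=1$ exactly when $v_{i,1}$ is served. We claim that
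$$8\Delta_{P_\sigma}(p)\ge\beta H/2.\tag{4.3}$$

Suppose first that all prices exceed $a$. Then the anchor pays nothing and $Y_i(p)\le6$. By (4.1) and (4.2), the left side of (4.3) is at least $3/2$.

Suppose now that some price is at most $a$. Every guard and every reader then has surplus at least $1-a$, and so pays at most $1$. A reader who is not served cannot reach this surplus with a bundle that contains a member of his family. He therefore buys a bundle of value at most $1$, and pays at most $a$. For each $i=(j,B,\tau)$, there are three possibilities.

1. Only $v_{i,\sigma_i}$ is served. Then $\hat\sigma_i=\sigma_i$ and $Y_i(p)\le Y^*$.

2. The reader $v_{i,\sigma_i}$ is not served. Then
$$Y_i(p)\le2+\frac{1+\beta}2a+\frac{1-\beta}2=Y^*-\beta(1-a)\le Y^*-\frac\beta2 .$$

3. Both readers are served, by members $U$ and $U'$. Their codewords are different, so $U\cup U'$ has at least $2j+1$ items in each of at least $n_j/2$ groups. Hence $U\cup U'$ contains four disjoint members of the guard's family. Since $p(U\cup U')\le2$, one of them costs at most $1/2$. That member gives the guard his full value, so he pays at most $1/2$. Thus $Y_i(p)\le2\le Y^*-\beta/2$.

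The anchor never pays more than $1$, so (4.1) and (4.2) give (4.3). Halving all values and prices turns (4.3) into Assumption 4.1. ∎

Combining the upper and lower bounds, we obtain the main result.

**Corollary 4.6.** *Let $1\le s\le k$ and $d=k\ln(3+\ln s)$. The following statements hold with absolute constants, both for $V$ and for its subadditive members.*

- *For $\varepsilon<1/3000$ and $\delta\le1/8$, the sample complexity is*
$$\Theta\Big(\frac{d+\ln(1/\delta)}{\varepsilon^2}\Big),$$
*and discounted ERM attains it.*
- *For every $T\ge1$, the minimax regret is $\Theta(\min\{T,\sqrt{dT}\})$.*

*Proof.* The first statement follows from Theorems 3.2, 4.3 and 4.5. The upper bound in the second follows from Theorem 3.4 and the trivial bound $T$.

For its lower bound, let an online seller have regret at most $R$ on every sequence. Run her on $T$ independent samples from $P$, and output $p_t$ for a uniformly random $t$. Since $p_t$ is independent of $v_t$, this learner has expected loss at most $R/T$. Theorem 4.5 then gives $R/T\ge\frac1{18000}\min\{1,\sqrt{d/T}\}$. ∎

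### 4.3. The case of ERM without a discount

**Theorem 4.7.** *There is an absolute constant $c>0$ with the following property. Let $s=k\ge5$ and $m\ge1$. For every learner that always outputs a solution of (2.2), there is a distribution on $V$ under which its expected loss is at least $c\min\{1,k\ln k/m\}$.*

*Proof.* Let $L=\lfloor(k-1)/4\rfloor$ and $w=4L+1$. Identify $w$ of the items with $\mathbb Z_w=\{0,\dots,w-1\}$. The other items have no value. An index is a pair $i=(j,\tau)$ of integers with $L/2\le j\le L$ and $1\le\tau\le\lfloor\log_2w\rfloor$. The number $N$ of indices is $\Omega(k\ln k)$.

For such an index and $b\in\{0,1\}$, let $\mathcal U_{i,b}$ consist of the $2j$-element subsets of $\mathbb Z_w$ whose sum modulo $w$ has $b$ as its $\tau$-th lowest binary digit. The reader $v_{i,b}$ has value $(2j/w)^2\ge1/25$ for bundles that contain a member of $\mathcal U_{i,b}$, and value $0$ otherwise. There is one guard, with valuation $(|S\cap\mathbb Z_w|/w)^2$.

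Put $\gamma=\frac12\min\{1,N/m\}$. For $\sigma\in\{0,1\}^N$, let $D_\sigma$ give mass $1-\gamma$ to the guard and mass $\gamma/N$ to each $v_{i,\sigma_i}$.

By Proposition 4.4, we can order $\mathbb Z_w$ so that its first $2j$ elements form a member of $\mathcal U_{i,\sigma_i}$, for every $i=(j,\tau)$. Price the $h$-th item at $(2h-1)/w^2$. Every $S\subseteq\mathbb Z_w$ then costs at least $(|S|/w)^2$, with equality for initial segments. So every buyer in the support of $D_\sigma$ pays his full value. It follows that every solution $\hat p$ of (2.2) extracts the full value of every sampled buyer.

If the guard is sampled, his surplus at $\hat p$ is therefore zero. This means that
$$\hat p(S)\ge(|S|/w)^2\qquad\text{for all }S\subseteq\mathbb Z_w .\tag{4.4}$$
Under (4.4), at least one of $v_{i,0}$ and $v_{i,1}$ pays nothing. Otherwise there would be distinct $2j$-element sets $U$ and $U'$, each costing at most $(2j/w)^2$. For $x\in U'\setminus U$, we would get the contradiction
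$$\frac{2(2j)^2}{w^2}\ge\hat p(U\cup\{x\})+\hat p(U'\setminus\{x\})\ge\frac{(2j+1)^2+(2j-1)^2}{w^2}.$$

Now take $\sigma$ uniformly at random, and fix $i$. With probability at least $(1-\gamma)(1-m\gamma/N)\ge1/4$, the first sample is the guard and no sample has index $i$. Conditionally on this event, (4.4) holds and $\sigma_i$ is uniform and independent of $\hat p$. Hence $v_{i,\sigma_i}$ pays nothing with probability at least $1/8$ overall.

Summing over $i$, the expected loss is at least $\gamma\cdot\frac18\cdot\frac1{25}$. The same bound holds for some fixed $\sigma$. ∎

**Remark 4.8.** With $m=\lceil k\ln k\rceil$ samples, every ERM rule has worst-case expected loss bounded away from zero. By Theorem 3.2, a uniform discount applied to the same prices reduces the loss to $O(\sqrt{\log\log k/\log k})$ with high probability.

## 5. Conclusions

In this paper, we determined the sample complexity and the minimax regret of item pricing for buyers who want at most $s$ of $k$ items. Both are governed by $k\ln(3+\ln s)$. The upper bounds rest on the fact that a common discount moves all buyers in the same direction. The lower bounds show that the scale of each price carries information that the seller has to learn. We also showed that exact empirical revenue maximization overfits, and that a small discount makes it optimal.

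Our results are statistical, and we make no claim about solving (2.2) efficiently. They do not cover several buyers who compete for a limited supply, because a discount then changes what is left for later buyers. For submodular and fractionally subadditive buyers, the sample complexity lies between $k/\varepsilon^2$ and $k\log\log k/\varepsilon^2$, and its exact order remains open.
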